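# A Sharp Off-Policy Policy Gradient Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The off-policy policy gradient theorem writes the gradient of the weighted-excursions objective as a sum of local gradients under the emphatic weighting. Existing proofs invert the discounted transition operator, assume that the value gradient exists, or add up the effects of a policy change one step at a time. We prove the theorem on general state spaces under a weaker condition, in which these effects are added in squares. For bounded returns and regular policies, the episode length $T$ only needs to satisfy $\mathbb E\sqrt T<\infty$, so the emphatic weighting may have infinite mass. For bounded rewards, with values of the order of the remaining episode length, $\mathbb ET^{3/2}<\infty$ suffices. The weakest earlier criterion we know needs $\mathbb ET<\infty$ and $\mathbb ET^2<\infty$, respectively. Both new exponents are optimal, and at the threshold the emphatic formula can have the wrong sign. For log-linear policies on states that record the history, our condition is necessary and sufficient for the theorem to hold for all bounded terminal rewards. Finally, averaged emphatic actor-critic updates converge to the gradient even when the mean of the emphatic trace diverges.

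## 1 Introduction

The policy gradient theorem (Sutton et al., 1999) lets an agent differentiate its return without differentiating its state distribution. Degris et al. (2012) gave an off-policy version, which is valid for tabular policies. Imani et al. (2018) and Graves et al. (2023) obtained the exact gradient for general parameterizations, by weighting states with the emphatic weighting of Sutton et al. (2016). Their theorem is proved for finite or compact state spaces and requires $I-K$ to be invertible, where $K$ is the discounted transition operator of the target policy. This forces episode lengths to have exponential tails, uniformly over the start state. A well-behaved behaviour policy does nothing to ensure this, because the condition concerns the target policy.

Later work has widened the setting of the policy gradient theorem. Lee and Ryu (2025) treat undiscounted finite problems, and Gupta and Mahajan (2026) treat discounted problems with unbounded costs under operator stability conditions. Ribera Borrell et al. (2025) allow any almost surely finite horizon, but their proof assumes that the gradient of the value function exists and is bounded.

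The weakest conditions we know that *establish* differentiability come from the simulation literature. Glynn and L'Ecuyer (1995) require an exponential moment of the horizon, and Heidergott and Vázquez-Abad (2006) a second moment. Rhee and Glynn (2017) replace these by two Lyapunov inequalities, and theirs is the closest result to ours. In effect, they require $\mathbb E\sum_t L_tW_t<\infty$, where $L_t$ bounds the sensitivity of step $t$ to the parameters and $W_t$ bounds the value at stake.

That sum ignores cancellation: likelihood ratios have conditional mean one, so their deviations accumulate like a martingale. In this work we determine how much the cancellation is worth.

**Remark on Contributions:** We extend the results of Graves et al. (2023) and Rhee and Glynn (2017) in four ways.

1. We prove the off-policy policy gradient theorem with a weighted square function in place of $\sum_tL_tW_t$ (Theorem 2). One statement covers stochastic, deterministic and entropy-regularized policies. It lowers the required moment of $T$ from $1$ to $1/2$, or from $2$ to $3/2$ (Corollary 5).
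2. We show that this condition cannot be weakened (Theorem 6), and that the formula can point downhill when the condition fails (Proposition 7).
3. We give a necessary and sufficient condition for log-linear policies on states that record the history (Theorem 8).
4. We show that the update of Actor-Critic with Emphatic weightings (ACE) remains consistent under the weaker condition (Proposition 9).

The underlying ideas come from martingale theory. The condition $\mathbb E\sqrt T<\infty$ is known from Wald's identity (Burkholder and Gundy, 1970; Davis, 1970). Comparing trajectory distributions through sums of squared one-step distances is the idea behind Hellinger processes (Kabanov et al., 1986; Jacod, 1989). Our Lemma 3 is a weighted form of Fefferman's inequality, and it borrows the classical device of dividing by the running square function (Garsia, 1973). We prove it with a special function, in the manner of Burkholder (1984) and Slavin and Volberg (2007).

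## 2 Problem Formulation

Consider a Markov decision process with standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $\mathrm P$, reward $r(s,a,s')$ and transition-based discount $\gamma(s,a,s')\in[0,1]$. The behaviour policy $\mu$ has limiting distribution $d_\mu$. The interest $i\ge0$ is scaled so that $\nu(ds)=i(s)d_\mu(ds)$ is a probability measure. The target policy $\pi_\theta$, with $\theta\in\mathbb R^d$, has value function $v_\theta$ and discounted transition kernel
$$K_\theta(s,ds')=\int\pi_\theta(da|s)\,\mathrm P(ds'|s,a)\,\gamma(s,a,s').$$
The weighted-excursions objective and the emphatic weighting are
$$J(\theta)=\int v_\theta\,d\nu,\qquad m=\sum_{t\ge0}\nu K_\theta^t .$$
The measure $m$ is the smallest solution of $m=\nu+mK_\theta$. It may be infinite.

We read the discount as a probability of continuing (Derman, 1970). In state $S_t$, an outcome $X_t\sim p_\theta(S_t,\cdot)$ is drawn. The outcome determines the next state $S_{t+1}\in\mathcal S\cup\{\partial\}$, and the agent receives $r(S_t,X_t)+c_\theta(S_t)$. The value $v_\theta$ is the expected total of these rewards. The state $\partial$ is absorbing, and all functions vanish there. This description covers three cases.

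- **Stochastic policies.** The outcome consists of the action, the state drawn from $\mathrm P$, and a coin that diverts the process to $\partial$ with probability $1-\gamma$. Here $c_\theta=0$.
- **Entropy regularization.** The outcome is the same, and $c_\theta(s)$ is a multiple of the entropy of $\pi_\theta(\cdot|s)$.
- **Deterministic policies.** The outcome is the next state in $\mathcal S\cup\{\partial\}$. We set $r=0$ and let $c_\theta(s)$ be the expected reward of the action $\pi_\theta(s)$.

Fix $\theta$ and drop it from the notation. Let $\mathbb E$ denote expectation under $\theta$ with $S_0\sim\nu$, and $\mathbb E^s$ the same with $S_0=s$. Let $\mathbb E_t$ condition on $\mathcal F_t=\sigma(S_0,X_0,\dots,X_{t-1})$. With the episode length $T=\inf\{t:S_t=\partial\}$,
$$\int f\,dm=\mathbb E\sum_{t<T}f(S_t),\qquad m(\mathcal S)=\mathbb ET .$$
We write $p[f]=\int f(s,x)\,p(s,dx)$. Inside the brackets, $s'$ is the next state determined by $x$.

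## 3 An Off-Policy Policy Gradient Theorem using Square Functions

In this section we state and prove the main theorem, and then compare it with earlier results.

### 3.1 The Theorem

The assumptions below are imposed for every $s$ and for all $h$ in a fixed ball around $0$. All functions are measurable and finite.

**Assumption 1 (Finite values).** There is a function $V$ with $\int V d\nu<\infty$ and
$$\mathbb E^s_{\theta+h}\sum_t\big(|r(S_t,X_t)|+|c_{\theta+h}(S_t)|\big)\le V(s).$$
The function $U(s,x)=|r(s,x)|+V(s')$ satisfies $p_{\theta+h}[U]<\infty$.

**Assumption 2 (One-step differentiability).** The gradient $\nabla c(s)$ exists at $\theta$. There is a score $\psi(s,x)\in\mathbb R^d$ with $p[|\psi|U]<\infty$ and
$$\int U\,d\big|p_{\theta+h}-p-(h^\top\psi)\,p\big|=o(|h|).$$

**Assumption 3 (One-step sensitivity).** There are $L(s,x)\ge0$ and $b(s)\ge0$ such that, whenever $|f|\le U$,
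$$|c_{\theta+h}-c|+\big|p_{\theta+h}[f]-p[f]\big|\le|h|\,\Big(p\big[L\,|f-p[f]|\big]+b\Big).\tag{1}$$

Assumption 2 requires no uniformity in $s$, and it allows the support to depend on the parameters. There are two basic ways to satisfy Assumption 3, and they can be mixed.

- If $|dp_{\theta+h}/dp-1|\le|h|L$, then $b$ only has to account for $c$. This is because $dp_{\theta+h}/dp-1$ has mean zero, so $f$ may be centred.
- Alternatively, take $L=0$ and let $|h|b$ bound $|c_{\theta+h}-c|+\int U\,d|p_{\theta+h}-p|$.

**Definition 1 (Weighted Square Function).** Fix a function $W\ge\max\{U,p[U]\}$, and write $L_t=L(S_t,X_t)$ and $W_t=W(S_t,X_t)$. The weighted square function of an episode is
$$\|L\|_W=\int_0^\infty\Big(\sum_{t<T}L_t^2\,\mathbf 1\{W_t>\lambda\}\Big)^{1/2}d\lambda .$$

At each level $\lambda$, the steps with more than $\lambda$ at stake are added in squares. It follows from the definition that
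$$\sup_tL_tW_t\;\le\;\|L\|_W\;\le\;\min\Big\{\sum_tL_tW_t,\ \ \sup_tW_t\,\Big(\sum_tL_t^2\Big)^{1/2}\Big\}.\tag{2}$$

**Theorem 2 (Off-Policy Policy Gradient Theorem).** *Suppose that Assumptions 1–3 hold and that*
$$\mathbb E\|L\|_W+\int b\,dm<\infty.\tag{3}$$
*Let $g(s)=\nabla c(s)+p\big[\psi\,(r+v(s'))\big]$. Then $J$ is differentiable at $\theta$, and*
$$\nabla J(\theta)=\int g\,dm,\qquad\int|g|\,dm\le12\,\mathbb E\|L\|_W+\int b\,dm .\tag{4}$$

The function $g$ is the usual local gradient. For a stochastic policy it equals $\int\pi(da|s)\nabla\log\pi(a|s)\,q_\pi(s,a)$, plus the gradient of any regularizer. For a deterministic policy in a smooth model, the chain rule gives $g(s)=\nabla_\theta\pi_\theta(s)\,\nabla_aq_\pi(s,a)|_{a=\pi_\theta(s)}$.

The proof rests on two estimates, which are proved in Appendix A under Assumptions 1 and 3.

**Lemma 3 (Temporal-Difference Errors).** *Let $Y_t=r(S_t,X_t)+v(S_{t+1})$. Then*
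$$\mathbb E\sum_tL_t\,|Y_t-\mathbb E_tY_t|\le12\,\mathbb E\|L\|_W .$$

**Lemma 4 (Change in Value).** *For every $s$ and $h$,*
$$|v_{\theta+h}(s)-v(s)|\le|h|\,\Lambda(s),\qquad\text{where}\quad\Lambda(s)=\mathbb E^s\Big[24\,\|L\|_W+3\sum_tb(S_t)\Big].$$

The expectation in Lemma 4 is under the unperturbed policy. Nothing is assumed about episode lengths under $\theta+h$.

**Proof of Theorem 2.** Apply (1) to $f=r+v(s')$, divide by $|h|$, and let $h\to0$ along the direction of $g(s)$. By Assumption 2,
$$|g(S_t)|\le\mathbb E_t\big[L_t|Y_t-\mathbb E_tY_t|\big]+b(S_t).$$
Summing over $t$ and using Lemma 3 gives the inequality in (4).

By the Markov property,
$$\mathbb E\Lambda(S_n)=\mathbb E\Big[24\int_0^\infty\Big(\sum_{t\ge n}L_t^2\mathbf 1\{W_t>\lambda\}\Big)^{1/2}d\lambda+3\sum_{t\ge n}b(S_t)\Big].$$
By (3), both series converge for almost every episode and almost every $\lambda$. Dominated convergence then shows that $\mathbb E\Lambda(S_n)$ is finite and tends to $0$.

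Let $w_h=v_{\theta+h}-v$. Subtracting the two Bellman equations gives $w_h=\Delta_h+p[w_h(s')]$, where
$$\Delta_h=c_{\theta+h}-c+(p_{\theta+h}-p)\big[r+v_{\theta+h}(s')\big].$$
By (1), $|\Delta_h|\le|h|(2p[LW]+b)$. This bound is integrable at each $S_t$ by (2) and (3), and $w_h(S_t)$ is integrable by Lemma 4. Iterating therefore gives
$$J(\theta+h)-J(\theta)=\sum_{t<n}\mathbb E\Delta_h(S_t)+\mathbb Ew_h(S_n).\tag{5}$$

Since $|r+v_{\theta+h}(s')|\le U$, Assumption 2 gives, for each $s$,
$$\Delta_h(s)=h^\top g(s)+h^\top p[\psi\,w_h(s')]+o(|h|).$$
We have $|w_h(s')|\le2U$. Also $w_h(s')\to0$ wherever $\Lambda(s')<\infty$, and $\Lambda(S_{t+1})<\infty$ almost surely. Hence $\Delta_h(S_t)=h^\top g(S_t)+o(|h|)$ almost surely. By the bound on $\Delta_h$, the same holds in expectation. Substituting into (5) and using Lemma 4,
$$\limsup_{h\to0}\frac{\big|J(\theta+h)-J(\theta)-h^\top\!\int g\,dm\big|}{|h|}\le\mathbb E\Lambda(S_n)+\sum_{t\ge n}\mathbb E|g(S_t)| .$$
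The right side tends to $0$ as $n\to\infty$. ∎

### 3.2 Conditions on the Episode Length

In the two most common reward settings, condition (3) follows from a moment of $T$.

**Corollary 5.** *Suppose that Assumptions 1–3 hold with $\int b\,dm<\infty$. Then $\nabla J(\theta)=\int g\,dm$, with absolute convergence, in each of the following cases.*

*(a) The functions $r$, $V$ and $p[L^2]$ are bounded, and $\mathbb E\sqrt T<\infty$.*

*(b) The functions $r$ and $L$ are bounded, $V(s)\le C\,\mathbb E^sT$ for a constant $C$, and $\mathbb ET^{3/2}<\infty$.*

**Proof.** (a) Take $W$ constant. By the AM–GM inequality,
$$2\Big(\sum_{t<T}L_t^2\Big)^{1/2}\le\sqrt T+\sum_{t<T}\frac{L_t^2}{\sqrt{t+1}} .$$
Since $\{t<T\}\in\mathcal F_t$, the last sum has expectation at most $2\sup_sp[L^2]\;\mathbb E\sqrt T$.

(b) Take $W=\max\{U,p[U]\}$ and let $M^*=\sup_t\mathbb E_tT$. Then $M^*\ge T\ge1$ and $W_t\le\sup|r|+CM^*$. By (2), $\|L\|_W$ is at most a constant times $(M^*)^{3/2}$. This is integrable by Doob's maximal inequality. ∎

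For an unregularized softmax policy whose logits are differentiable and uniformly Lipschitz in $\theta$, we can take $L$ constant and $b=0$. If the reward is bounded and paid only at termination, then $V$ is constant too. In that case the only hypothesis left is $\mathbb E\sqrt T<\infty$ under the current policy.

### 3.3 Connection to Earlier Theorems

**The theorems of Graves et al. (2023).** Their state space is finite, or compact with a continuously differentiable model, and $I-K$ is invertible. In the compact case we read this as invertibility as a bounded operator in the supremum norm. The spectral radius of a positive operator belongs to its spectrum, so the spectral radius of $K$ is less than one. By continuity in $\theta$, expected episode lengths are bounded uniformly over states and nearby parameters. Theorem 2 then applies with $L=0$ and with $V$ and $b$ constant. This recovers their stochastic and deterministic theorems, and their regularized theorem for a smooth regularizer.

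**The criterion of Rhee and Glynn (2017, Theorem 3.1).** They assume that $K_{\theta+h}$ has a continuously differentiable density with respect to $K$, whose derivative is bounded by $\omega(s,s')$. The expected one-step reward $c_{\theta+h}(s)$ has a derivative bounded by $\tilde r(s)$. They then require finite nonnegative functions $V_0,V_1$ with
$$K_{\theta+h}V_0\le V_0-|c_{\theta+h}|,\qquad KV_1\le V_1-b,\qquad\text{where}\quad b(s)=\tilde r(s)+\int\omega(s,s')V_0(s')K(s,ds').$$
Take $r=0$, $V=V_0$ and $\nu$ a point mass at $s$. The second inequality gives $\int b\,dm\le V_1(s)$. So, for discounts in $[0,1]$, their differentiability result is contained in the case $L=0$ of Theorem 2. They also allow discounts above one and study continuity of the derivative, which we do not.

When $\omega$ is of constant order, their criterion requires $\mathbb ET<\infty$ if $V_0$ is of constant order, and $\mathbb ET^2<\infty$ if $V_0(s)$ is of order $\mathbb E^sT$.

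**The inclusion is strict.** Use actions $a=\pm1$ and the policy
$$\pi_\theta(a|s)=\tfrac12(1+a\tanh\theta)\tag{6}$$
at $\theta=0$. Let the state be the list of past actions, initially empty. Terminate after step $t$ with probability $1/(t+2)$, and pay any terminal reward in $[1,2]$. Then $\Pr(T>t)=1/(t+1)$, so Corollary 5(a) applies. On the other hand, every admissible $V$ is at least $1$. If $L=0$, then (1) with $f=a\,\mathbf 1\{s'\ne\partial\}$ forces $b\ge1/2$, and so $\int b\,dm=\infty$.

### 3.4 Summary

The emphatic formula needs neither an invertible operator nor a weighting of finite mass. It is enough that the weighted square function is integrable. The operator and Lyapunov conditions above correspond to charging the whole perturbation to $b$.

## 4 Sharpness of the Square Function Condition

In this section we show that (3) cannot be relaxed, and we describe what can happen without it.

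The counterexamples specify $\nu$ directly, but each arises from a well-behaved off-policy problem. Let terminating transitions restart from $\nu$, and add a reset action that terminates and is never taken by a target policy. A behaviour policy that resets with probability $1/2$ is uniformly ergodic, and it has $d_\mu\ge\nu/2$. The interest $i=d\nu/dd_\mu$ is then at most $2$.

We will use Khintchine's inequality: for independent uniform signs $\varepsilon_j$ and real numbers $x_j$,
$$\mathbb E\Big|\sum_j\varepsilon_jx_j\Big|\ge\Big(\tfrac13\sum_jx_j^2\Big)^{1/2}.\tag{7}$$

### 4.1 A Matching Lower Bound

**Theorem 6.** *Take any distribution over finite sequences $z=(\ell_t,w_t)_{t<n}$ with $n\ge1$, $\ell_t\ge0$, $w_0\ge\dots\ge w_{n-1}\ge0$ and $\mathbb Ew_0<\infty$. There is a two-action problem that satisfies Assumptions 1–3 at $\theta=0$ with $b=0$, in which $(L_t,W_t)_{t<T}$ has this distribution under every target policy, and in which*
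$$\liminf_{h\downarrow0}\frac{J(h)-J(0)}h\ge\frac{\mathbb E\|L\|_W}{2\sqrt3}.$$
*In this problem, $J$ is differentiable at $0$ if and only if (3) holds.*

**Proof.** The initial state is a draw of $z$. The state at time $t<n$ is $(z,A_0,\dots,A_{t-1})$, and the episode ends after $n$ steps. Let
$$\pi_\theta(a|S_t)=\tfrac12\big(1+a\tanh(\theta\ell_t)\big),\qquad a=\pm1.$$
Put $w_n=0$ and $Z_t=\sum_{j\le t}\ell_jA_j$. The reward at step $t$ is $(w_t-w_{t+1})\mathbf 1\{Z_t>0\}$. The assumptions hold with $V(S_t)=W_t=w_t$, $L_t=\ell_t$ and score $\ell_tA_t$.

Let $\sigma_t^2=\sum_{j\le t}\ell_j^2$. Definition 1 gives $\|L\|_W=\sum_t(w_t-w_{t+1})\sigma_t$. Given $z$, the probability that $Z_t>0$ is nondecreasing in $\theta$. By symmetry and (7), its derivative at $0$ is
$$\mathbb E[Z_t\mathbf 1\{Z_t>0\}\mid z]=\tfrac12\mathbb E[|Z_t|\mid z]\ge\frac{\sigma_t}{2\sqrt3}.$$
The difference quotients are nonnegative, so Fatou's lemma gives the stated bound. The last claim follows from this bound and Theorem 2. ∎

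Thus Lemma 4 is tight up to a universal constant for every such distribution. Two choices show that Corollary 5 is optimal.

- With $\ell_t=w_t=1$, every distribution of a finite $T$ with $\mathbb E\sqrt T=\infty$ occurs in a problem with a terminal reward in $\{0,1\}$ and no gradient.
- With $\ell_t=1$ and $w_t=n-t$, the rewards lie in $\{0,1\}$, $V(s)=\mathbb E^sT$, and $\|L\|_W\ge\frac23T^{3/2}$. So every distribution with $\mathbb ET<\infty=\mathbb ET^{3/2}$ occurs in a problem of type (b) with no gradient.

### 4.2 A Counterexample with the Wrong Sign

One might hope that the formula is correct whenever both of its sides exist. This already fails at the threshold.

**Proposition 7.** *There is a problem with countably many states, terminal rewards $\pm1$ and the policy (6), such that the following hold at $\theta=0$. We have $\mathbb ET^\alpha<\infty$ for all $\alpha<1/2$, every state has finite emphatic weighting, $\int|g|\,dm<\infty$, and*
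$$J'(0)=-\tfrac13,\qquad\int g\,dm=+\tfrac13 .$$

**Proof.** The problem has three components, each entered with probability $1/3$ under $\nu$.

- The first is a walk on the positive integers that starts at $1$ and moves from $k$ to $k+a$. On reaching $0$ it terminates with reward $+1$.
- The second starts at $1$ and moves from $k$ to $k-a$. On reaching $0$ it terminates with reward $-1$.
- The third is a single state $s_*$, which terminates at once with reward $a$.

By the gambler's ruin formula,
$$3J(\theta)=\min\{1,e^{-2\theta}\}-\min\{1,e^{2\theta}\}+\tanh\theta=-\theta+O(\theta^2).$$
At $\theta=0$ both walks are symmetric. They terminate almost surely, $\Pr(T>t)$ is of order $t^{-1/2}$, and a walk visits each of its states twice on average. The action-values are constant on each walk, so $g=0$ there. Finally, $g(s_*)=1$ and $m(s_*)=1/3$. ∎

### 4.3 A Necessary and Sufficient Condition

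Theorem 6 builds a problem for each distribution. We now fix the dynamics and the policy class, and vary only the reward.

We say that *states record the history* if $(S_0,X_0,\dots,X_{t-1})$ is a measurable function of $S_t$ for $t<T$, as in sequence generation. A *bounded terminal reward* is a bounded $r$ that vanishes unless the transition terminates, with $c=0$. Write $\psi_t=\psi(S_t,X_t)$.

**Theorem 8.** *Suppose that $\mathcal A$ is finite, $\gamma$ takes values in $\{0,1\}$, states record the history, and $T<\infty$ almost surely under $\theta$. Let $\pi_\theta(a|s)\propto\exp(\theta^\top\phi(s,a))$ with bounded features $\phi$. The following are equivalent.*

*(i) $\mathbb E\big(\sum_{t<T}|\psi_t|^2\big)^{1/2}<\infty$.*

*(ii) For every bounded terminal reward, $\int|g|\,dm<\infty$.*

*(iii) For every bounded terminal reward, $\int|g|\,dm<\infty$, $J$ is differentiable at $\theta$, and $\nabla J(\theta)=\int g\,dm$.*

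The proof is in Appendix B. In this class, the theorem holds for all bounded terminal rewards as soon as its right-hand side is defined for all of them.

## 5 Estimating the Gradient with Emphatic Weightings

Graves et al. (2023, Proposition 6) show that the ACE update is unbiased for a fixed policy, under the finite-state conditions of Yu (2015). We show that the update recovers the gradient under condition (3).

In this section $(S_t,A_t)$ is the behaviour trajectory, and $\mathbb E_\mu$ is expectation over it. With $\rho_t=\frac{d\pi}{d\mu}(A_t|S_t)$, $\gamma_{t+1}=\gamma(S_t,A_t,S_{t+1})$ and $F_0=i(S_0)$, define
$$F_t=i(S_t)+\gamma_t\rho_{t-1}F_{t-1},\qquad\delta_t=R_{t+1}+\gamma_{t+1}v(S_{t+1})-v(S_t).$$

**Proposition 9.** *Let the hypotheses of Theorem 2 hold for a stochastic policy with $c_\theta=0$. Suppose that the score $\psi(s,a)$ has mean zero under $\pi(\cdot|s)$ and satisfies $|\psi|\le L=L(s,a)$. Suppose also that $\pi(\cdot|s)\ll\mu(\cdot|s)$, and that the behaviour trajectory is stationary and ergodic with $S_0\sim d_\mu$. Then, almost surely and in $L^1$,*
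$$\frac1n\sum_{t<n}\rho_tF_t\,\delta_t\,\psi(S_t,A_t)\longrightarrow\nabla J(\theta).$$
*Meanwhile $\mathbb E_\mu F_t\to m(\mathcal S)$, which may be infinite.*

**Proof.** Unrolling the trace writes the sum as $\sum_{j+k<n}H_{j,k}$, where
$$H_{j,k}=i(S_j)\Big(\prod_{l=j}^{j+k-1}\rho_l\gamma_{l+1}\Big)\rho_{j+k}\,\delta_{j+k}\,\psi(S_{j+k},A_{j+k}).$$
A change of measure gives $\mathbb E_\mu F_t=\sum_{k\le t}\nu K^k(\mathcal S)$, which proves the last claim.

The error $\delta_k$ is the average over the termination coin of the quantity $Y_k-\mathbb E_kY_k$ in Lemma 3. The same change of measure, Jensen's inequality and Lemma 3 therefore give
$$\sum_k\mathbb E_\mu|H_{0,k}|\le12\,\mathbb E\|L\|_W<\infty,\qquad\mathbb E_\mu H_{0,k}=\int g\,d(\nu K^k).$$

Fix $k_0$. By the ergodic theorem, the contribution of the terms with $k<k_0$ converges to $\sum_{k<k_0}\int g\,d(\nu K^k)$. The remaining contribution has norm at most $\frac1n\sum_{j<n}\sum_{k\ge k_0}|H_{j,k}|$, which converges to $\sum_{k\ge k_0}\mathbb E_\mu|H_{0,k}|$. Both limits hold almost surely and in $L^1$. Let $k_0\to\infty$ and apply Theorem 2. ∎

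## 6 Conclusion

We proved the off-policy policy gradient theorem under integrability of a weighted square function, and we matched this condition with a lower bound. For bounded returns the threshold is a half moment of the episode length. Above it, both the emphatic formula and the ACE estimate are correct, even when the emphatic weighting has infinite mass. When the half moment is infinite, the gradient may fail to exist or may oppose the formula.

Our necessity results concern classes of problems, and an individual problem can satisfy the formula without satisfying (3). The sampling result is for a fixed target policy and exact values. We have not addressed whether ACE converges under (3) while the policy and the critic are being learned.

## Appendix A. Proofs of Lemmas 3 and 4

The arguments here hold for any initial distribution with $\mathbb E\|L\|_W<\infty$. When this expectation is infinite there is nothing to prove.

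### A.1 A One-Step Inequality

For $\lambda>0$ and $y\ge0$, define the $\mathcal F_t$-measurable quantities
$$Q_t(\lambda)=\Big(\sum_{j<t}L_j^2\,\mathbf 1\{2W_j>\lambda\}\Big)^{1/2},\qquad N_t=\int_0^\infty Q_t(\lambda)\,d\lambda,\qquad\Phi_t(y)=\int_0^\infty Q_t(\lambda)\,\frac{\min\{y,\lambda\}}\lambda\,d\lambda .$$
Write $\Delta N_t=N_{t+1}-N_t$. The following facts are immediate.

- $Q_t(\lambda)$ is nondecreasing in $t$ and nonincreasing in $\lambda$, and $N_t\uparrow2\|L\|_W$.
- $\Phi_t$ is concave and nondecreasing, with $\Phi_t(0)=0$ and $\Phi_0\equiv0$.
- $0\le\Phi_{t+1}-\Phi_t\le\Delta N_t$. In particular $\Phi_t\le N_t$, which is integrable.

**Lemma 10.** *Let $Y$ be $\mathcal F_{t+1}$-measurable with $0\le Y\le U(S_t,X_t)$, and let $y=\mathbb E_tY$. Then*
$$\mathbb E_t\big[L_t|Y-y|\big]\le\Phi_t(y)-\mathbb E_t\Phi_{t+1}(Y)+3\,\mathbb E_t\Delta N_t .$$

**Proof.** Let $I$ be the open interval between $y$ and $Y$. We first prove the pathwise bound
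$$L_t|Y-y|\le\int_IQ_t(\lambda)\frac{|Y-\lambda|}\lambda\,d\lambda+2\Delta N_t .\tag{8}$$
We may assume that the left side is positive. Let $M=\max\{Y,y\}$ and $Q=Q_{t+1}(M)$. Then $0<M\le W_t$, and so $Q\ge L_t>0$. By the AM–GM inequality,
$$L_t|Y-y|\le\frac{ML_t^2}{2Q}+\frac{Q(Y-y)^2}{2M}.$$

For the first term, take $M<\lambda<2M$. Then $Q_{t+1}(\lambda)^2-Q_t(\lambda)^2=L_t^2$ and $Q_{t+1}(\lambda)+Q_t(\lambda)\le2Q$. Hence $Q_{t+1}(\lambda)-Q_t(\lambda)\ge L_t^2/(2Q)$. Integrating over these $\lambda$ shows that the first term is at most $\Delta N_t$.

For the second term, every $\lambda\in I$ satisfies $\lambda\le M$, $|Y-\lambda|\le M$ and $Q\le Q_{t+1}(\lambda)$. Therefore
$$\frac{Q(Y-y)^2}{2M}=\int_IQ\,\frac{|Y-\lambda|}M\,d\lambda\le\int_IQ_t(\lambda)\frac{|Y-\lambda|}\lambda\,d\lambda+\int_I\big(Q_{t+1}(\lambda)-Q_t(\lambda)\big)\,d\lambda .$$
The last integral is at most $\Delta N_t$. This proves (8).

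Next, $|Y-\lambda|\mathbf 1\{\lambda\in I\}$ equals $(Y-\lambda)_+$ when $\lambda>y$, and $(\lambda-Y)_+$ when $\lambda<y$. In both cases its conditional mean is $\min\{y,\lambda\}-\mathbb E_t\min\{Y,\lambda\}$. By Tonelli's theorem, the integral in (8) has conditional mean $\Phi_t(y)-\mathbb E_t\Phi_t(Y)$. The lemma follows because $\Phi_t(Y)\ge\Phi_{t+1}(Y)-\Delta N_t$. ∎

### A.2 Proof of Lemma 3

Suppose first that $r$ and $c$ are nonnegative. Then $0\le Y_t\le U(S_t,X_t)$, and for $t\ge1$,
$$\mathbb E_tY_t=v(S_t)-c(S_t)\le Y_{t-1}.$$
Hence $\Phi_t(\mathbb E_tY_t)\le\Phi_t(Y_{t-1})$. Apply Lemma 10, take expectations and sum over $t<n$. The terms involving $\Phi$ telescope, and $\Phi_0\equiv0$, so
$$\mathbb E\sum_{t<n}L_t|Y_t-\mathbb E_tY_t|\le-\mathbb E\Phi_n(Y_{n-1})+3\,\mathbb EN_n\le6\,\mathbb E\|L\|_W .$$
For signed rewards, apply this to $(r_+,c_+)$ and to $(r_-,c_-)$, with the same $U$ and $W$, and add the two bounds. ∎

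Let $v^{(k)}$ denote the expected reward of the first $k$ steps. The same proof gives
$$\mathbb E\sum_{t<n}L_t\big|Y_t^{(n)}-\mathbb E_tY_t^{(n)}\big|\le12\,\mathbb E\|L\|_W,\qquad Y_t^{(n)}=r(S_t,X_t)+v^{(n-t-1)}(S_{t+1}),\tag{9}$$
because $\mathbb E_tY_t^{(n)}\le v^{(n-t)}(S_t)\le Y_{t-1}^{(n)}$ for nonnegative rewards.

### A.3 Proof of Lemma 4

Fix $h$, a horizon $n$, and a state $s$ with $\Lambda(s)<\infty$. Start the process at $s$. For $t\le n$, let
$$D_t=v_{\theta+h}^{(n-t)}-v^{(n-t)},\qquad u_t=\tfrac12|D_t(S_t)| .$$
Then $0\le u_t\le V(S_t)$ and $u_n=0$. For $t<n$, let $\bar u_t=\mathbb E_tu_{t+1}$. The Bellman equations give
$$D_t=c_{\theta+h}-c+(p_{\theta+h}-p)\big[r+v^{(n-t-1)}(s')\big]+p_{\theta+h}[D_{t+1}(s')].$$
Apply (1) to $f=r+v^{(n-t-1)}(s')$ and to $f=\frac12|D_{t+1}(s')|$. This yields
$$u_t\le\bar u_t+|h|\,\mathbb E_t\big[L_t|u_{t+1}-\bar u_t|\big]+|h|\,e_t,$$
where
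$$e_t=\tfrac32b(S_t)+\tfrac12\mathbb E_t\big[L_t|Y_t^{(n)}-\mathbb E_tY_t^{(n)}|\big].$$
Lemma 10 with $Y=u_{t+1}$ now gives $u_t\le\bar u_t+z_t$, where
$$z_t=|h|\Big(\Phi_t(\bar u_t)-\mathbb E_t\Phi_{t+1}(u_{t+1})+3\,\mathbb E_t\Delta N_t+e_t\Big)\ge0 .$$

Define $\Psi_t(y)=\big(y-|h|\Phi_t(y)\big)_+$. This function is convex and nonnegative on $[0,\infty)$, and it vanishes at $0$. It is therefore nondecreasing. Using first the monotonicity of $\Psi_t$, and then that of $\Phi_t$,
$$\begin{aligned}\Psi_t(u_t)\le\Psi_t(\bar u_t+z_t)&\le\big(\bar u_t+z_t-|h|\Phi_t(\bar u_t)\big)_+\\&=\Big(\mathbb E_t\big[u_{t+1}-|h|\Phi_{t+1}(u_{t+1})\big]+|h|\big(3\,\mathbb E_t\Delta N_t+e_t\big)\Big)_+\\&\le\mathbb E_t\Psi_{t+1}(u_{t+1})+|h|\big(3\,\mathbb E_t\Delta N_t+e_t\big).\end{aligned}$$
Take expectations and sum over $t<n$. Since $\Psi_0(u_0)=u_0$ and $\Psi_n(u_n)=0$, the bound (9) gives
$$u_0\le|h|\,\mathbb E^s\Big[6\|L\|_W+6\|L\|_W+\tfrac32\sum_tb(S_t)\Big]=\tfrac12|h|\Lambda(s).$$
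Thus $|v_{\theta+h}^{(n)}(s)-v^{(n)}(s)|\le|h|\Lambda(s)$. By Assumption 1, the $n$-step values converge to the values as $n\to\infty$. ∎

## Appendix B. Proof of Theorem 8

The score is $\psi(s,a)=\phi(s,a)-\sum_{a'}\pi(a'|s)\phi(s,a')$. By rescaling the parameters we may assume that $|\psi|\le1$. Clearly (iii) implies (ii).

**(i) implies (iii).** Assumptions 1 and 2 hold with $V=W=\sup|r|$. Let $\mathcal I(s)=p[|\psi|^2]\le1$. For $|h|\le1$,
$$\frac{\pi_{\theta+h}}{\pi_\theta}=\frac{e^{h^\top\psi}}{p[e^{h^\top\psi}]},\qquad1\le p[e^{h^\top\psi}]\le1+|h|^2\mathcal I,\qquad|e^{h^\top\psi}-1|\le2|h||\psi| .$$
So Assumption 3 holds with $L=2|\psi|+\mathcal I$ and $b=0$. Since $\mathcal I^2\le\mathcal I$, condition (3) follows from (i) once we show that $\mathbb E(\sum_t\mathcal I(S_t))^{1/2}<\infty$.

Let $B_t=1+\sum_{j<t}|\psi_j|^2$. By the AM–GM inequality,
$$2\Big(\sum_t\mathcal I(S_t)\Big)^{1/2}\le\sqrt{B_\infty}+\sum_t\frac{\mathcal I(S_t)}{\sqrt{B_t}} .$$
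The first term is integrable by (i). For the second, $B_t$ is $\mathcal F_t$-measurable and $B_t\ge\sum_{j\le t}|\psi_j|^2$. Hence
$$\mathbb E\sum_t\frac{\mathcal I(S_t)}{\sqrt{B_t}}=\mathbb E\sum_t\frac{|\psi_t|^2}{\sqrt{B_t}}\le2\,\mathbb E\Big(\sum_t|\psi_t|^2\Big)^{1/2}<\infty .$$
Theorem 2 now gives (iii).

**(ii) implies (i).** States record the history and $T$ is finite. So every bounded measurable function $G$ of the episode is almost surely the return of some bounded terminal reward. For that reward,
$$r(S_t,X_t)+v(S_{t+1})=\mathbb E_{t+1}G\quad\text{on }\{t<T\}.$$
It follows that $\mathbb Eg(S_t)=\mathbb E[\psi_tG]$. By (ii), $\sum_t|\mathbb E[\psi_tG]|<\infty$ for every $G\in L^\infty$.

Fix a coordinate $k$, and consider the variables $\sum_{t<n}\varepsilon_t\psi_{t,k}$, over all $n$ and all deterministic signs $\varepsilon_t$. This family is bounded when paired with any fixed $G\in L^\infty$. By the uniform boundedness principle, it is bounded in $L^1$ by some constant $C_k$. Averaging over uniform signs and using (7),
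$$\mathbb E\Big(\sum_{t<n}\psi_{t,k}^2\Big)^{1/2}\le\sqrt3\,C_k .$$
Letting $n\to\infty$ and summing over the $d$ coordinates gives (i). ∎
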